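# Rank weights and computational limits for sparse regression under heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear regression with $n$ observations, $p\ge n$ covariates and at most $k$ non-vanishing coefficients, where $k\ge\log^2n$ and $n\ge Ck\log p$. The covariates are sub-Gaussian with bounded marginal densities. The error variances $\sigma_1^2\le\dots\le\sigma_n^2$ are known and may depend arbitrarily on the covariates. It is shown that a Lasso with the weights $(i/n)^2\sigma_i^{-2}$ has squared error $O(k\log p/\sum_i(i/n)^4\sigma_i^{-2})$, where the smallest variances are truncated at an explicit rank. If $n\le k^{2-\delta}$ and $p\ge k^{2+\delta}$, then for every sequence of variances estimators of low degree cannot improve this worst case bound, except for constants in the rate and in the truncation. Under the hardness conjecture for sparse principal components with a negative spike, and for polynomially bounded $p$ and $\sigma_n/\sigma_1$, the lower bound extends to all polynomial time estimators with $k^{1-o(1)}$ in place of $k\log p$. Exhaustive search can be better by a power of $n$. We also obtain the oracle property of an iterated adaptive Lasso under a corresponding minimal signal condition.

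Keywords and Phrases: Lasso, adaptive Lasso, heteroscedasticity, weighted least squares, oracle property, minimax rate, computational lower bound.

## 1 Introduction

The Lasso (Tibshirani (1996)) and the adaptive Lasso (Zou (2006)) estimate a sparse vector $\beta_0\in\mathbb R^p$ in polynomial time. For well conditioned designs and constant error variance this speed costs essentially nothing, since the Lasso attains the minimax rate (Bickel et al. (2009), Raskutti et al. (2011)). We ask what becomes of this fact in the heteroscedastic model

$$Y_i=x_i^T\beta_0+\sigma_i\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $\sigma_i$ may depend on $x_i$.

For fixed $p$, Wagener and Dette (2011) showed that the oracle property of Fan and Li (2001) is restored if the squared residuals in the adaptive Lasso or a bridge estimator are weighted by estimates of $\sigma_i^{-2}$. Daye et al. (2012), Kolar and Sharpnack (2012) and Wagener and Dette (2013) used the same weights in growing dimension, while Belloni et al. (2012) and Jia et al. (2013) analysed the Lasso without observation weights. Yet the simulations of Wagener and Dette (2011) contain an observation which these authors found surprising: weighting made the Lasso worse at selecting variables.

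Three more recent papers are related. Chaabouni and Gamarnik (2026) study sparse recovery with two noise levels that do not depend on the covariates. Compton and Schramm (2026) give evidence of a computational barrier caused by *unknown* variances. Baby et al. (2023) consider $\sigma_i=|f^Tx_i|$ with normal covariates and $p<n$, and attain the squared error $\|f\|^2(1/n+p^2/n^2)$, up to logarithms, in polynomial time.

Here we determine how much can be gained from *known* variances when $\beta_0$ is $k$-sparse and $p\ge n$. Number the observations so that $\sigma_1\le\dots\le\sigma_n$, and consider the worst case over the dependence between variances and covariates. Under the assumptions of Section 2, and omitting a truncation of the smallest variances, we obtain the following bounds for the squared error:

$$\underbrace{\frac{k\log p}{\sum_i\sigma_i^{-2}}+\frac{\log^2n}{\sum_i(i/n)^2\sigma_i^{-2}}}_{\text{exhaustive search}},\qquad\qquad\underbrace{\frac{k\log p}{\sum_i(i/n)^4\sigma_i^{-2}}}_{\text{Lasso with weights }(i/n)^2\sigma_i^{-2}}. \tag{1.2}$$

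Our main result is that the second expression is a computational limit for every sequence of variances, provided that $k^2$ is polynomially larger than $n$ and polynomially smaller than $p$. This is proved unconditionally for a class of estimators containing the polynomials of low degree. For all polynomial time estimators it is proved, with $k^{1-o(1)}$ in place of $k\log p$ and for polynomially bounded parameters, under a hardness assumption of Buhai et al. (2024).

Computational gaps in sparse regression were known for ill conditioned designs (Zhang et al. (2014), Buhai et al. (2024), Kelner et al. (2024)). The gap in (1.2) occurs with standard normal covariates and errors, and is created by heteroscedasticity alone. A least favourable case is the familiar one in which the variance increases with $|x_i^T\beta_0|$.

Section 2 contains the assumptions. In Section 3 we show that inverse variance weights can destroy model selection, and we analyse the new weights. The lower bounds and the bound for exhaustive search are given in Section 4, and examples in Section 5. All proofs are collected in an appendix.

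## 2 Preliminaries

We consider model (1.1) with known $0<\sigma_1\le\dots\le\sigma_n$. Let $X$ be the matrix with rows $x_i^T$, let $X_J$ consist of its columns with index in $J$, and put $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$. The support of $\beta_0$ is $S$, and $\|\cdot\|$ is the Euclidean norm. We work under four basic assumptions.

(i) The vectors $x_1,\dots,x_n$ are a rearrangement of $n$ independent copies of a random vector $x$. The rearrangement and the $\sigma_i$ may be random and may depend on these copies in any way.

(ii) For some $K\ge1$ we have $\mathrm E\exp(v^Tx)\le\exp(K^2\|v\|^2/2)$ for all $v$. The projection of $x$ onto any subspace of dimension $d$ has a density bounded by $K^d$.

(iii) Given $(X,\Sigma)$, the errors are independent and $\mathrm E\exp(t\varepsilon_i)\le\exp(t^2/2)$ for all $t$.

(iv) $|S|\le k$, $n\ge3$, $k\ge\log^2n$ and $k\log p\le n\le p$.

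Assumption (i) covers every variance function $\sigma(x,\beta_0)$, after sorting. Assumption (ii) holds for centred normal covariates whose covariance matrix has its eigenvalues in $[K^{-2},K^2]$. By (iii), the $\sigma_i$ only have to be upper bounds for the noise levels. The letters $c,C$ denote positive constants that depend at most on $K$ and may change from line to line.

For $1\le m\le n$ and $0<s\le n$ define

$$I_q(m)=\sum_{i=1}^n\Big(\frac in\Big)^q\frac1{\sigma_{i\vee m}^2},\qquad m(s)=\big\lceil(n^2s)^{1/3}\big\rceil,\qquad R(s)=\frac{s}{I_4(m(s))}, \tag{2.1}$$

where $i\vee m=\max(i,m)$. The function $R$ is increasing. For constant variance $\sigma^2$ it is of order $\sigma^2s/n$.

As in Belloni et al. (2012), the penalty has loadings that depend on the design. We use

$$\psi_j^2=1+\max_{\log p\le l\le n}\frac1l\sum_{i\le l}x_{ij}^2,\qquad\|\beta\|_\psi=\sum_{j=1}^p\psi_j|\beta_j|.$$

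## 3 Weighted penalized least squares estimation

### 3.1 Inverse variance weights

Our first result concerns the variance function of example (b) in the simulations of Wagener and Dette (2011). It does not require assumption (iv).

**Proposition 3.1** *Let the covariates and errors be independent and standard normal before sorting, and let $\sigma_i=a|x_i^T\beta_0|$ with a fixed $a>0$. Suppose that $|S|=k\ge1$, $n\ge4k$, $p-k\to\infty$, and that $\sqrt k\|\beta_0\|/\|\beta_0\|_1$ stays bounded. Then, with probability tending to one, there is no $\lambda>0$ for which a minimizer of*

$$\frac12\sum_{i=1}^n\sigma_i^{-2}(Y_i-x_i^T\beta)^2+\lambda\|\beta\|_1$$

*has the same sign vector as $\beta_0$.*

Thus the Lasso weighted with the true variances fails however fast $n$ grows. The most precise observations dominate the noise in the score and force $\lambda$ to be large. These observations are almost orthogonal to $\beta_0$, so they do little to prevent the penalty from shrinking $\beta_0$ to zero. There is no conflict with the theorems of Wagener and Dette (2011), in which $p$ is fixed and $\sigma$ is bounded away from zero.

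### 3.2 Rank weights

The $i$ most precise observations may all lie in a slab of width about $i/n$. We discount them accordingly and define

$$w_i=\Big(\frac in\Big)^2\frac1{\sigma_{i\vee m}^2},\qquad\widehat\beta_{rank}=\operatorname{argmin}_\beta\Big[\frac12\sum_{i=1}^nw_i(Y_i-x_i^T\beta)^2+\lambda\|\beta\|_\psi\Big], \tag{3.1}$$

with $\lambda=(80I_4(m)\log p)^{1/2}$. Any minimizer may be taken.

**Theorem 3.2** *Let (i)–(iv) hold. There is a constant $M_0$, depending only on $K$, with the following property. If $M\ge M_0$, $s=Mk\log p\le n$ and $m=m(s)$, then with probability at least $1-C/n$*

$$\|\widehat\beta_{rank}-\beta_0\|^2\le\frac{Ck\log p}{I_4(m)}\le R(s).$$

**Remark 3.3** Nothing is assumed about the size or the regularity of the variances. Knowledge of $k$ and $K$ can also be avoided. Following Candes and Tao (2007), minimize $\|\beta\|_\psi$ subject to

$$\Big|\sum_iw_ix_{ij}(Y_i-x_i^T\beta)\Big|\le\lambda\psi_j$$

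for all $j$ and all pairs $(w,\lambda)$ in (3.1) with $\log p\le m\le n$. The proof of Theorem 3.2 shows that the solutions of this linear program satisfy the same bound.

### 3.3 Consistent model selection

For model selection we use an iterated adaptive Lasso of the type studied by Zhang (2013). Let $l$ maximize $l^5/\sigma_l^2$ over $m\le l\le n$, and put

$$\lambda'=4\sigma_l\sqrt{l\log p},\qquad\tau=C_0\lambda'n^2/l^3.$$

Starting from $A_0=\emptyset$, define

$$\beta^{(t+1)}=\operatorname{argmin}_\beta\Big[\frac12\sum_{i\le l}(Y_i-x_i^T\beta)^2+\lambda'\sum_{j\notin A_t}\psi_j|\beta_j|\Big],\qquad A_{t+1}=\{j:|\beta_j^{(t+1)}|>\tau\psi_j\}.$$

After $\lceil C_0\log n\rceil$ steps, fit the selected variables to all $n$ observations by generalized least squares.

**Theorem 3.4** *The constants $C_0$ and $M_0$ can be chosen, depending only on $K$, so that the following holds under the assumptions of Theorem 3.2. Outside an event of probability at most $C/n$, the condition*

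$$\min_{j\in S}\beta_{0,j}^2\ge\frac{R(s)\log^2n}{k} \tag{3.2}$$

*implies that the selected set is $S$. The final estimator then equals the generalized least squares estimator in the true model.*

Inverse variance weights are therefore used after selection, but not for selection.

## 4 Computational and statistical limits

### 4.1 Estimators of low interaction order

Fix any numbers $0<\sigma_1\le\dots\le\sigma_n$ and $r>0$, and consider the following model.

**(L)** The set $S$ is uniformly distributed among the sets of size $k$, and $\beta_{0,j}=r/\sqrt k$ for $j\in S$. The covariates are a sample from $\mathcal N(0,I_p)$, arranged so that $|x_1^T\beta_0|\le\dots\le|x_n^T\beta_0|$. The errors are independent standard normal variables, independent of $(S,X)$.

An estimator has *interaction order* at most $D$ if each of its components has the form

$$\sum_{|J|\le D}g_J(X_J,Y).$$

Here the $g_J$ are arbitrary measurable functions such that $g_J(\cdot,y)$ is square integrable under the standard normal law for every $y$. They may depend on $r$, $k$ and the variances.

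This is the coordinate degree of Hopkins (2018) and Kunisky (2024), applied to the columns of $X$. The class contains all polynomials of degree $D$ in $X$ whose coefficients are arbitrary functions of $Y$. Polynomials of polylogarithmic degree are a standard proxy for polynomial time methods (see Schramm and Wein (2022)).

**Theorem 4.1** *For every $\eta\in(0,1/2)$ there are constants $c_0>0$ and $p_0$ with the following property. Assume (iv) and $p\ge p_0$, and consider model (L) with $r^2=R(c_0k\log p)$. If*

$$1\le D\le\min\Big\{\frac{c_0k^2\log p}{n},\ \frac{p^{1-2\eta}}{k^2}\Big\},$$

*then every estimator of interaction order at most $D$ satisfies*

$$\mathrm E\|\widehat\beta-\beta_0\|^2\ge\tfrac12R(c_0k\log p).$$

**Remark 4.2** The constants do not depend on the variances. Apart from the factor $1/2$, Theorems 3.2 and 4.1 differ only by a constant factor in the argument of $R$. The two bounds are of the same order whenever $\sigma_{m(Mk\log p)}/\sigma_{m(c_0k\log p)}$ is bounded. If $n\le k^{2-\delta}$ and $p\ge k^{2+\delta}$, then $D$ may be a positive power of $k$.

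### 4.2 Polynomial time estimators

An efficient algorithm need not have low interaction order. To cover all such algorithms we use a reduction. Let $u\in\mathbb R^p$ be uniformly distributed among the vectors with $k$ non-vanishing entries $\pm k^{-1/2}$, and put $v=(k+1)^{-1/2}(-1,\sqrt k\,u^T)^T$.

**(H)** Let $\delta>0$, $p\ge k^2$ and $\theta\in(0,1)$, where $p$ and $(1-\theta)^{-1}$ are polynomially bounded in $k$. Then no polynomial time test based on $k^{2-\delta}$ observations distinguishes $\mathcal N(0,I_{p+1})$ from $\mathcal N(0,I_{p+1}-\theta vv^T)$ with error probabilities tending to zero as $k\to\infty$.

This is a weaker form of the hardness assumption of Buhai et al. (2024), who support it by low degree and statistical query lower bounds; see also Kelner et al. (2024). It is a conjecture. Algorithms are understood to use real arithmetic, to have access to normal random variables, and to be given the deterministic parameters of the problem.

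**Theorem 4.3** *Assume (H) and fix $\delta\in(0,1)$. Let $k\to\infty$, $p\ge k^2$ and $k\log p\le n\le k^{2-\delta}$. Let $\sigma_1\le\dots\le\sigma_n$ be deterministic, and let $p$ and $\sigma_n/\sigma_1$ be polynomially bounded in $k$. Put $r^2=R(k^{1-\delta})$.*

*Consider the models that satisfy (i)–(iv) with $K=2$ and normal errors, and in which $\beta_0$ has $k$ non-vanishing entries $\pm r/\sqrt k$. No polynomial time procedure achieves either of the following with probability at least $2/3$ in all these models for all large $k$:*

*(1) estimation with $\|\widehat\beta-\beta_0\|^2\le R(k^{1-\delta})/4$;*

*(2) recovery of $S$.*

**Remark 4.4** Since $\delta$ may be taken arbitrarily small, part (1) matches Theorem 3.2 up to a factor $k^{o(1)}$ in the argument of $R$. Part (2) shows in the same sense that (3.2) is the weakest signal condition under which a polynomial time procedure can have the oracle property.

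### 4.3 Unrestricted estimators

The preceding lower bounds are not caused by a lack of information.

**Theorem 4.5**

*(1) Under the assumptions of Theorem 3.2, with $M_0$ sufficiently large, suppose that $m'=\lceil s\log n\rceil\le n$. Then there is an estimator that satisfies, with probability at least $1-C/n$,*

$$\|\widehat\beta-\beta_0\|^2\le C\Big(\frac{k\log p}{I_0(m')}+\frac{\log^2n}{I_2(m)}\Big).$$

*(2) Assume (iv) and $p\ge8k$. For deterministic variances and standard normal covariates and errors, the maximal mean squared error of any estimator over all rearrangements and all $k$-sparse $\beta_0$ is at least*

$$c\Big(\frac{k\log(p/k)}{I_0(1)}+\frac1{I_2(1)}\Big).$$

**Remark 4.6** If $p\ge k^2$ and $\sigma_{m\vee m'}/\sigma_1$ is bounded, the two parts agree except for the factor $\log^2n$ in the second term. The reason for part (1) is that the precise observations can be uninformative only near a subspace of dimension $O(\log^2n)$. Exhaustive search finds this subspace and treats it separately.

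## 5 Examples

Throughout this section $\Delta=k\log p/n$.

### 5.1 Power of the mean

Let $\sigma_i=(i/n)^\gamma$. For normal covariates this describes the lower quantiles of a standard deviation proportional to $|x^T\beta_0|^\gamma$. From (2.1), $I_q(m)$ is of order $n$ if $2\gamma<q+1$, and of order $n(m/n)^{q+1-2\gamma}$ if $2\gamma>q+1$. Hence

$$R(k\log p)\asymp\begin{cases}\Delta,&0\le\gamma<5/2,\\ \Delta^{(2\gamma-2)/3},&\gamma>5/2.\end{cases}$$

For $\gamma<5/2$ this is the rate of a homoscedastic model with the median variance. In contrast, for $1/2<\gamma<3/2$ exhaustive search attains $\Delta^{2\gamma}+1/n$ up to logarithms.

Take for instance $\gamma=1$, $k\asymp n^{3/5}$ and $p=n^3$. Up to logarithms, exhaustive search has squared error at most $n^{-4/5}$, and the rank weighted Lasso at most $n^{-2/5}$. Under (H), no polynomial time estimator improves the exponent $2/5$ uniformly over our model class. The rank weights here equal $1$ for all $i\ge m$, so it is optimal to leave these observations unweighted.

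### 5.2 Two groups

Suppose that $\alpha n\ge m\vee m'$ observations have standard deviation $1$, and that the others have standard deviation $b>1$. Then $I_q\asymp n(\alpha^{q+1}+b^{-2})$ at both truncation ranks, and

$$R(k\log p)\asymp\frac{\Delta}{\alpha^5+b^{-2}}.$$

The first term in Theorem 4.5(1) is of order $\Delta/(\alpha+b^{-2})$. The precise group therefore helps exhaustive search as soon as $\alpha\gg b^{-2}$, whereas it lowers $R$ only if $\alpha\gg b^{-2/5}$.

## 6 Conclusions

When variances depend on the covariates, selection and estimation in the selected model call for different weights. Inverse variances are right for the second task and can fail at the first. Multiplying them by the squared relative rank gives the rate $R(k\log p)$, up to constants, for every variance function.

For $n\le k^{2-\delta}$ and $p\ge k^{2+\delta}$, this rate is a worst case limit for estimators of low interaction order. Under (H) and the restrictions of Theorem 4.3 it is nearly a limit for all polynomial time estimators.

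We make no optimality claim when $n$ is much larger than $k^2$, or for a particular benign variance function. We have also taken the variances, or upper bounds for them, as known. This strengthens the lower bounds, but leaves the effect of estimating the weights to be studied.

## 7 Appendix: Proofs

We begin with four tools.

*Summation by parts.* Put $\omega_l=\sigma_l^{-2}-\sigma_{l+1}^{-2}\ge0$, where $\sigma_{n+1}^{-2}=0$. For any numbers $a_i$,

$$\sum_{i=1}^n\frac{a_i}{\sigma_{i\vee m}^2}=\sum_{l=m}^n\omega_l\sum_{i\le l}a_i,\qquad\text{so that}\qquad I_q(m)\le\sum_{l=m}^n\omega_l\frac{l^{q+1}}{n^q}\le(q+1)I_q(m). \tag{7.1}$$

*Sub-Gaussian tails.* A variable $Z$ has variance proxy $b$ if $\mathrm Ee^{tZ}\le e^{bt^2/2}$ for all $t$. In this case $P(|Z|>t)\le2e^{-t^2/(2b)}$. Suppose that all unit linear forms of $z\in\mathbb R^N$ have variance proxy $K^2$. With an independent standard normal vector $g$ we get $\mathrm Ee^{\|z\|^2/(4K^2)}=\mathrm Ee^{g^Tz/(\sqrt2K)}\le2^{N/2}$. Hence

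$$P\big(\|z\|^2>4K^2(N+t)\big)\le e^{-t}. \tag{7.2}$$

*Relative deviations.* Suppose that a class of sets has at most $N$ traces on any $2n$ points. By the inequality of Vapnik and Chervonenkis (Boucheron et al. (2005), Theorem 5.1), with probability at least $1-\gamma$ every set $A$ in the class satisfies

$$\#\{i:x_i\in A\}\le2nP(x\in A)+4\log(4N/\gamma). \tag{7.3}$$

*Order statistics.* Let $t_1\le\dots\le t_n$ be the ordered absolute values of a standard normal sample. For $q\in\{2,4\}$, $m\le n/2$ and deterministic variances,

$$\mathrm Et_i^q\le C(i/n)^q\quad(i\le3n/4),\qquad\sum_{i=1}^n\frac{\mathrm Et_i^q}{\sigma_{i\vee m}^2}\le CI_q(m). \tag{7.4}$$

Indeed, the half-normal hazard rate is at least $\sqrt{2/\pi}$. So $t_i$ is stochastically dominated by $\sqrt{\pi/2}\sum_{j\le i}Z_j/(n-j+1)$ with independent standard exponential $Z_j$, which gives the first bound. For the second, the terms with $i>i_0=\lfloor3n/4\rfloor$ contribute at most $3n\sigma_{i_0}^{-2}\le CI_q(m)$.

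The next lemma describes all rearrangements of the sample at once. Restricted eigenvalues of Gaussian matrices with selected rows were studied, for truncated regression, by Daskalakis et al. (2020). The passage from sparse to arbitrary vectors in part (b) is Maurey's argument, as in the transfer principle of Oliveira (2016).

**Lemma 7.1** *Under (i), (ii) and (iv), the following statements hold with probability at least $1-C/n$.*

*(a) $\max_j\psi_j^2\le C\log n$, and $\sum_{j\in J}\psi_j^2\le C(|J|+\log^2n)$ for all $J$.*

*(b) For $C\log p\le l\le n$ and all $u\in\mathbb R^p$,*

$$\sum_{l/2<i\le l}(x_i^Tu)^2\ge c\frac{l^3}{n^2}\|u\|^2-C\log p\,\|u\|_\psi^2.$$

*(c) There is a subspace $\mathcal U$, depending on $X$ and of dimension at most $C\log^2n$, such that $\sum_{i\le l}(x_i^Tu)^2\ge cl\|u\|^2$ whenever $Ck\log p\log n\le l\le n$, $u$ is $2k$-sparse and $\operatorname{dist}(u,\mathcal U)\ge\|u\|/2$.*

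**Proof of Lemma 7.1:** (a) Before rearrangement, the design has at most $n^lp^d$ submatrices with $l$ rows and $d$ columns. Apply (7.2) to each of them with $t=3l\log n+3d\log p$, and sum over $l,d\ge1$. With the required probability,

$$\sum_{i\le l}\sum_{j\in J}x_{ij}^2\le Cl(|J|+\log n)\qquad\text{for all }J\text{ and all }l\ge\log p.$$

This gives the first claim. For the second, group the indices $j\in J$ by the dyadic interval $(2^{a-1},2^a]$ containing the maximizer in the definition of $\psi_j$. Apply the last bound to each of the at most $C\log n$ groups, with $l=\min(2^a,n)$.

(b) The slabs $\{x:|x^Tv|\le t\}$ with a $d$-sparse unit vector $v$ have at most $p^d(2n+1)^{2(d+1)}\le p^{Cd}$ traces on $2n$ points. Each has probability at most $2Kt$. Use (7.3) with $\gamma=p^{-2d}$. Simultaneously for all $d$, every such slab then contains at most $4Knt+C_1d\log p$ sample points.

For $t=l/(32Kn)$ and $d=\lfloor l/(8C_1\log p)\rfloor\ge1$ this number is at most $l/4$. Thus $G=\sum_{l/2<i\le l}x_ix_i^T$ satisfies $v^TGv\ge\kappa\|v\|^2$ for all $d$-sparse $v$, where $\kappa=lt^2/4$.

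Given $u\ne0$, let $V$ be the average of $d$ independent vectors, each equal to $\|u\|_\psi\operatorname{sgn}(u_j)e_j/\psi_j$ with probability $\psi_j|u_j|/\|u\|_\psi$. Here $e_j$ is the $j$th unit vector. Then $V$ is $d$-sparse and $\mathrm EV=u$. Since $G_{jj}\le l\psi_j^2$,

$$\kappa\|u\|^2\le\kappa\,\mathrm E\|V\|^2\le\mathrm EV^TGV\le u^TGu+\frac ld\|u\|_\psi^2.$$

The claim follows from $l/d\le C\log p$.

(c) Now put $d=2\lceil\log_2n\rceil$ and $t=1/(32K)$. Call a sequence of $2k$-sparse unit vectors *separated* if each has distance at least $1/2$ from the span of its predecessors.

Let $u_1,\dots,u_d$ be separated. Any $d/2$ of these vectors span a parallelepiped of volume at least $2^{-d/2}$. By (ii), the corresponding variables $x^Tu_j$ have a joint density bounded by $(2K)^{d/2}$. Therefore the set

$$A=\{x:|x^Tu_j|\le t\text{ for at least }d/2\text{ indices }j\}$$

has probability at most $2^d(4Kt)^{d/2}\le1/n$. These sets have at most $p^{Ckd}$ traces. By (7.3), with probability at least $1-1/n$ each of them contains fewer than $C_2k\log p\log n$ sample points.

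Let $l$ be a power of two with $2C_2k\log p\log n\le l\le n$. Call a $2k$-sparse unit vector $u$ *bad* if $|x_i^Tu|>t$ for at most $l/4$ indices $i\le l$. A separated sequence of $d$ bad vectors would place at least $l/2$ sample points in its set $A$, which is impossible.

A maximal separated sequence of bad vectors therefore spans a space $\mathcal U_l$ of dimension less than $d$, and every bad vector has distance less than $1/2$ from $\mathcal U_l$. Let $\mathcal U$ be the sum of these spaces. A $2k$-sparse unit vector at distance at least $1/2$ from $\mathcal U$ is not bad for any of these $l$, so $\sum_{i\le l}(x_i^Tu)^2\ge lt^2/4$. For general $l$, round down to a power of two. □

If $s=Mk\log p$ and $m(s)\le l\le n$, then $l\ge l^3/n^2\ge Mk\log p$. For large $M$, part (b) therefore gives

$$\sum_{l/2<i\le l}(x_i^Tu)^2\ge c\frac{l^3}{n^2}Q(u),\qquad Q(u)=\Big(\|u\|^2-\frac{C\|u\|_\psi^2}{Mk}\Big)_+. \tag{7.5}$$

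By part (a) and (iv), $\|u\|_\psi\le C\sqrt k\|u\|$ for every $2k$-sparse $u$. In the proofs of the upper bounds we condition on $(X,\Sigma)$ and assume that the statements of Lemma 7.1 hold.

**Proof of Proposition 3.1:** Suppose that a minimizer $\widehat\beta$ has the correct signs, and put $h=\Sigma^{-2}(Y-X\widehat\beta)$. The Karush–Kuhn–Tucker conditions are

$$X_S^Th=\lambda\operatorname{sgn}(\beta_{0,S}),\qquad|X_j^Th|\le\lambda\quad(j\notin S).$$

The first equation determines $\widehat\beta_S$ as an affine function of $\lambda$. Hence $h$ lies in a plane $\mathcal H$ that is determined by $(X_S,\varepsilon)$ and does not depend on $\lambda$.

Given $(X_S,\varepsilon)$, the projections of the other $p-k$ columns onto $\mathcal H$ are independent and standard normal. Their convex hull contains any fixed disc with probability tending to one. Thus

$$\frac{\lambda}{\|h\|}\ge\Lambda:=\min_{g\in\mathcal H,\,\|g\|=1}\ \max_{j\notin S}|X_j^Tg|,\qquad\Lambda\xrightarrow{P}\infty.$$

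We now bound $\lambda/\|h\|$ from above, uniformly in $\lambda$. The vector $(\sigma_ih_i)_{i\le2k}$ differs from $(\varepsilon_i)_{i\le2k}$ by an element of a $k$-dimensional space determined by $X_S$. So $\sigma_{2k}^2\|h\|^2$ is bounded below by a $\chi_k^2$ variable. By (7.4), $\sigma_{2k}=O_P(\|\beta_0\|k/n)$. Consequently

$$1/\|h\|=O_P(\sqrt k\|\beta_0\|/n).$$

Comparing the objective function at $\widehat\beta$ and at $0$ gives $\|\Sigma h\|\le\|\Sigma^{-1}Y\|$. Hence

$$\lambda\|\beta_0\|_1=\beta_0^TX^Th\le\|\Sigma^{-1}X\beta_0\|\,\|\Sigma^{-1}Y\|=O_P(n).$$

It follows that $\lambda/\|h\|=O_P(\sqrt k\|\beta_0\|/\|\beta_0\|_1)=O_P(1)$. The probability that this bound is at least $\Lambda$ tends to zero. □

**Proof of Theorem 3.2:** By (7.1), the variable $\zeta_j=\sum_iw_i\sigma_ix_{ij}\varepsilon_i$ has variance proxy

$$\sum_iw_i^2\sigma_i^2x_{ij}^2\le\sum_{l=m}^n\omega_l\Big(\frac ln\Big)^4l\psi_j^2\le5I_4(m)\psi_j^2.$$

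Thus $|\zeta_j|\le\lambda\psi_j/2$ for all $j$ with probability at least $1-2/p$. On this event $u=\widehat\beta_{rank}-\beta_0$ satisfies

$$\sum_iw_i(x_i^Tu)^2\le3\lambda\|u_S\|_\psi-\lambda\|u_{S^c}\|_\psi.$$

In particular $\|u\|_\psi\le4\|u_S\|_\psi\le C\sqrt k\|u\|$, so $Q(u)\ge\|u\|^2/2$ if $M_0$ is large. By (7.1) and (7.5),

$$\sum_iw_i(x_i^Tu)^2\ge\sum_{l=m}^n\omega_l\frac{l^2}{4n^2}\sum_{l/2<i\le l}(x_i^Tu)^2\ge cI_4(m)\|u\|^2. \tag{7.6}$$

Hence $I_4(m)\|u\|\le C\lambda\sqrt k$, which is the first inequality of the theorem. The second holds once $M_0\ge C$.

For the program in Remark 3.3, the same tail bound shows that $\beta_0$ is feasible with probability at least $1-2np^{-7}$. Then $\|u\|_\psi\le2\|u_S\|_\psi$ and $\sum_iw_i(x_i^Tu)^2\le2\lambda\|u\|_\psi$ for $m=m(s)$, and (7.6) applies again. □

**Proof of Theorem 3.4:** Put $G=\sum_{i\le l}x_ix_i^T$ and $\mu_t=\sum_{j\in S\triangle A_t}\psi_j^2$, so that $\mu_0\le Ck$. Let $\kappa=4l^3/(C_0n^2)$, so that $\tau=4\lambda'/\kappa$. For large $C_0$ and $M_0$ we have $\kappa\le l$, and (7.5) gives

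$$u^TGu\ge\kappa\|u\|^2\qquad\text{whenever }\|u\|_\psi\le3\sqrt{2\mu_0}\,\|u\|. \tag{7.7}$$

Let $\beta^o$ be the ordinary least squares estimator on $S$ based on the first $l$ observations, and put $\zeta_j=\sum_{i\le l}x_{ij}(Y_i-x_i^T\beta^o)$. The variable $\zeta_j$ has variance proxy $\sigma_l^2l\psi_j^2$. By (7.7), $\beta_j^o-\beta_{0,j}$ has variance proxy $\sigma_l^2/\kappa$. So with probability at least $1-4/p$,

$$|\zeta_j|\le\lambda'\psi_j/2\quad\text{and}\quad|\beta_j^o-\beta_{0,j}|\le\tau\qquad\text{for all }j.$$

By the choice of $l$,

$$I_4(m)\le\sum_{i=1}^n\frac1i\,\frac{(i\vee m)^5}{n^4\sigma_{i\vee m}^2}\le C\log n\,\frac{l^5}{n^4\sigma_l^2}.$$

Together with Lemma 7.1(a) this yields $\tau^2\psi_j^2\le CC_0^2\log p\log^2n/I_4(m)$. For large $M_0$, condition (3.2) therefore implies $|\beta_j^o|>2\tau\psi_j$ for all $j\in S$.

Suppose that $\mu_t\le\mu_0$, and write $A=A_t$ and $u=\beta^{(t+1)}-\beta^o$. Comparing the objective function at $\beta^{(t+1)}$ and at $\beta^o$, and using $\zeta_S=0$, we get

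$$\tfrac12u^TGu\le\lambda'\|u_{S\triangle A}\|_\psi-\tfrac12\lambda'\|u_{(S\cup A)^c}\|_\psi.$$

Thus $\|u\|_\psi\le3\|u_{S\cup A}\|_\psi\le3\sqrt{2\mu_0}\|u\|$, and (7.7) gives

$$\|u\|\le2\lambda'\sqrt{\mu_t}/\kappa=\tau\sqrt{\mu_t}/2.$$

Every $j\in S\triangle A_{t+1}$ satisfies $|u_j|>\tau\psi_j$. Hence $\mu_{t+1}\le\|u\|^2/\tau^2\le\mu_t/4$. After $\lceil C_0\log n\rceil$ steps we have $\mu_t<1$. Since all $\psi_j\ge1$, this means $A_t=S$. □

**Proof of Theorem 4.1:** Step 1 uses Hermite expansions as in the analysis of single index models by Damian et al. (2024). Step 2 adapts the use of Jensen's inequality by Schramm and Wein (2022).

Put $s=c_0k\log p$ and $m=m(s)$. For small $c_0$ and large $p_0$ we have $m\le n/2$, $m^3\le8n^2s$ and $D\le k/2$. Let $u=\beta_0/r$, $T_i=x_i^Tu$, $t_i=|T_i|$ and $W=(t_1,\dots,t_n,Y)$.

The vector $W$ is independent of $S$. Given $(W,S)$, the signs of the $T_i$ are independent, and $x_i=T_iu+(I_p-uu^T)g_i$ with independent standard normal vectors $g_i$. Let $\Phi$ denote the law of independent standard normal columns, and $\|\cdot\|_\Phi$ the norm of $L^2(\Phi)$.

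*Step 1: the law of a few columns.* Let $H_d$ be the orthonormal Hermite polynomials and put $\xi_{i,d}=\mathrm E[H_d(T_i)\mid W]$. Then $\xi_{i,1}=t_i\tanh(rt_iY_i/\sigma_i^2)$. Since $|\tanh z|\le\min(1,|z|)$,

$$\mathrm E[\xi_{i,1}^2\mid t_i]\le t_i^2\min\{1,\,2r^2t_i^2/\sigma_i^2\}.$$

Use the first bound for $i\le m$ and the second for $i>m$. By (7.4),

$$\mathrm E\sum_i\xi_{i,1}^2\le C\Big(\frac{m^3}{n^2}+r^2I_4(m)\Big)\le C_3s.$$

Moreover $\sum_i\mathrm E\xi_{i,d}^2\le\sum_i\mathrm EH_d(T_i)^2=n$, so $V=\sum_i\sum_{d\ge2}2^{2-d}\xi_{i,d}^2$ has mean at most $2n$. With probability at least $3/4$ we therefore have

$$\sum_i\xi_{i,1}^2\le8C_3s,\qquad V\le16n.$$

Fix such a value of $W$. All probabilities and expectations below are conditional on it.

Let $B\subset S$ have $b$ elements, $1\le b\le D$, and put $z_i=b^{-1/2}\sum_{j\in B}x_{ij}$. By Mehler's formula, the density of $X_B$ with respect to $\Phi$, given $S$, is

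$$L_B=\prod_{i=1}^n\sum_{d\ge0}(b/k)^{d/2}\xi_{i,d}H_d(z_i).$$

It does not depend on $S\setminus B$. We put $L_\emptyset=1$. Since $b/k\le1/2$ and $bn\le c_0k^2\log p$,

$$\|L_B\|_\Phi^2=\prod_i\sum_{d\ge0}(b/k)^d\xi_{i,d}^2\le\exp\Big(\frac bk\sum_i\xi_{i,1}^2+\frac{b^2}{k^2}V\Big)\le p^{\eta b}, \tag{7.8}$$

provided that $(8C_3+16)c_0\le\eta$.

*Step 2: comparison of norms.* Let $f=\widehat\beta_j$, regarded as a function of $X$. Its Hoeffding decomposition under $\Phi$ is $f=\sum_{|J|\le D}f_J(X_J)$. Each $f_J$ integrates to zero in each of its columns, and $\|f\|_\Phi^2=\sum_J\|f_J\|_\Phi^2$. Put $f_J=0$ for $|J|>D$.

Given $(S,X_S)$, the remaining columns have law $\Phi$. By orthogonality,

$$\mathrm Ef^2=\sum_{|J|\le D}P(J\cap S=\emptyset)\ \mathrm E\Big[\Big(\sum_{B\subset S}f_{J\cup B}\Big)^2\ \Big|\ J\cap S=\emptyset\Big].$$

Here $P(J\cap S=\emptyset)\ge1-Dk/p\ge1/2$. Given $J\cap S=\emptyset$, the matrix $X_J$ has law $\Phi$ and is independent of $(S,X_S)$. Jensen's inequality, applied conditionally on $X_J$, gives

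$$\mathrm Ef^2\ge\frac12\sum_{|J|\le D}\Big\|f_J+\sum_{b=1}^DF_{J,b}\Big\|_\Phi^2,$$

where

$$F_{J,b}=\sum_{|B|=b,\ B\cap J=\emptyset}P(B\subset S\mid J\cap S=\emptyset)\int f_{J\cup B}\,L_B\,d\Phi(X_B).$$

This sum has at most $p^b$ terms, and the probabilities in it are at most $(2k/p)^b$. Each set of size at most $D$ can be written as $J\cup B$ with $|B|=b$ and $J\cap B=\emptyset$ in at most $D^b$ ways. By (7.8) and the Cauchy–Schwarz inequality,

$$\sum_J\|F_{J,b}\|_\Phi^2\le(4Dk^2p^{\eta-1})^b\|f\|_\Phi^2\le(4p^{-\eta})^b\|f\|_\Phi^2.$$

For large $p_0$ the triangle inequality now yields

$$\mathrm Ef^2\ge\frac12\Big(1-\sum_{b\ge1}(2p^{-\eta/2})^b\Big)^2\|f\|_\Phi^2\ge\frac14\|f\|_\Phi^2. \tag{7.9}$$

*Step 3: the risk.* Given $S$, the terms $f_B$ with $B\not\subset S$ have mean zero. Hence

$$\mathrm E[f\mid j\in S]=\sum_{|B|\le D}P(B\subset S\mid j\in S)\int f_BL_B\,d\Phi.$$

We have $P(B\subset S\mid j\in S)\le(k/p)^{|B\setminus\{j\}|}$. By (7.8) and the Cauchy–Schwarz inequality,

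$$\mathrm E[f\mid j\in S]^2\le2p^\eta\sum_{b\ge0}(k^2p^{\eta-1})^b\,\|f\|_\Phi^2\le4p^\eta\|f\|_\Phi^2.$$

Combining this with (7.9) and minimizing over $\|f\|_\Phi$, we obtain

$$\mathrm E(f-\beta_{0,j})^2\ge\frac14\|f\|_\Phi^2-4r\sqrt k\,p^{\eta/2-1}\|f\|_\Phi+\frac{r^2}p\ge\frac{r^2}p\big(1-16kp^{\eta-1}\big).$$

For large $p_0$ the last factor is at least $2/3$. Sum over $j$, and recall that the values of $W$ considered have probability at least $3/4$. □

**Proof of Theorem 4.3:** Conditioning on one coordinate of a spiked sample goes back to Bresler et al. (2018), and was used for negative spikes by Buhai et al. (2024) and Kelner et al. (2024). We combine it with a rotation of the sample, a device familiar from Brennan and Bresler (2020), in order to produce prescribed variances.

*Step 1: the regression model.* Fix $u$ as in (H) and put $\beta_0=ru$. Let $\alpha_1\le\dots\le\alpha_n$ be uniform order statistics and define

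$$\rho(\alpha)=\min\{1/4,\ (\alpha+1/n)^2\log^2n\},\qquad\rho_i=\rho(\alpha_i).$$

Given the $\alpha_i$, draw $x_i\sim\mathcal N(0,I_p-(1-\rho_i)uu^T)$ independently, and generate $Y_i$ from (1.1) with standard normal errors.

The $x_i$ are a rearrangement of a sample from a mixture of centred normal laws with covariance at most $I_p$. The density of this mixture is at most $\int_0^1\rho(\alpha)^{-1/2}d\alpha\le4$ times the standard normal density. So (i)–(iv) hold with $K=2$ for large $k$.

The same model can be generated in the opposite order. Given the $\alpha_i$, first draw independent $Y_i\sim\mathcal N(0,b_i^2)$ with $b_i^2=\sigma_i^2+r^2\rho_i$. Then draw

$$x_i\sim\mathcal N\Big(\frac{r\rho_iY_i}{b_i^2}\,u,\ I_p-(1-\rho_i')uu^T\Big),\qquad\rho_i'=\frac{\rho_i\sigma_i^2}{b_i^2}. \tag{7.10}$$

Only the second draw involves $u$.

*Step 2: simulation of (7.10).* Choose $1-\theta=\frac12(n^2+r^2/\sigma_1^2)^{-1}$. Since $r^2\le5\sigma_n^2$, the number $(1-\theta)^{-1}$ is polynomially bounded. If $(z_0,z^T)^T\sim\mathcal N(0,I_{p+1}-\theta vv^T)$, then given $z_0$,

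$$z\sim\mathcal N\big(\theta'z_0k^{-1/2}u,\ I_p-\theta'uu^T\big),\qquad\theta'=\frac{\theta k}{k+1-\theta}.$$

We have $1/\rho_i'=1/\rho_i+r^2/\sigma_i^2\le n^2+r^2/\sigma_1^2$, and therefore $1-\theta'\le2(1-\theta)\le\rho_i'$. So $a_i^2=(1-\rho_i')/\theta'$ lies in $[3/4,1]$.

Take $N=\lceil k^{2-\delta/2}\rceil>n$ observations from the testing problem. Let $\nu\in\mathbb R^N$ consist of their values $\theta'z_0k^{-1/2}$, and let the matrix $Z$ have their vectors $z^T$ as rows. Independently draw the $\alpha_i$ and $Y_i$, and put $\mu_i=r\rho_iY_i/(a_ib_i^2)$.

Let $m=m(k^{1-\delta})$. Since $\mathrm E(\alpha_i+1/n)^4\le C(i/n)^4$,

$$\mathrm E\|\mu\|^2\le2\sum_{i\le m}\mathrm E\rho_i+2r^2\sum_{i>m}\frac{\mathrm E\rho_i^2}{\sigma_i^2}\le C\log^4n\Big(\frac{m^3}{n^2}+r^2I_4(m)\Big)\le Ck^{1-\delta}\log^4n.$$

This is $o(N/k)$, whereas $\|\nu\|^2\ge N/(4k)$ with probability tending to one. So $\|\mu\|\le\|\nu\|$ with probability tending to one.

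On this event, extend $\mu$ to a vector $\bar\mu\in\mathbb R^N$ of length $\|\nu\|$, and compute a reflection $O$ with $O\nu=\bar\mu$. Under the spiked law, and given $(\nu,\alpha,Y)$, the first $n$ rows $\tilde z_i$ of $OZ$ are independent with laws $\mathcal N(\mu_iu,I_p-\theta'uu^T)$. With fresh standard normal vectors $g_i$, the vectors

$$x_i=a_i\tilde z_i+(1-a_i^2)^{1/2}g_i$$

have exactly the law (7.10). Uniformly in $u$, the simulated data are thus within total variation distance $o(1)$ of the model in Step 1.

*Step 3: the test.* Suppose that a procedure achieves (1) or (2), and run it on the simulated data. Let $F$ be the span of $\widehat\beta$ in case (1), and the span of the selected coordinates in case (2). Under the spiked law, with probability at least $2/3-o(1)$, we have $\dim F\le k$ and $F$ contains a unit vector $f$ with $(f^Tu)^2\ge3/4$. For large $k$ such a vector satisfies $\operatorname{Var}(f^Tz)\le1/3$.

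Take $n$ fresh observations $z$. Reject the null hypothesis if the simulation succeeded, $1\le\dim F\le k$, and their empirical second moment matrix on $F$ has an eigenvalue below $1/2$. For every $u$, the rejection probability under the spiked law is at least $1/2$ for large $k$.

Under the null hypothesis the rejection probability is at most $e^{-cn}$. Indeed, $n/k\to\infty$, and the smallest singular value of a standard normal $n\times k$ matrix is below $\sqrt n-\sqrt k-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek (2001)).

Repeat the construction $\lceil\log k\rceil$ times with fresh observations, and reject if any repetition does. Both error probabilities tend to zero, and for large $k$ at most $k^{2-\delta/4}$ observations are used. This contradicts (H). □

**Proof of Theorem 4.5:** (1) Write $\tilde X=\Sigma^{-1}X$. By (7.1) and (7.5), $\|\tilde Xu\|^2\ge cI_2(m)Q(u)$. Hence

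$$\|u\|\le\frac{C\|\tilde Xu\|}{\sqrt{I_2(m)}}+\frac{C\|u\|_\psi}{\sqrt{Mk}}\qquad\text{for all }u.$$

The right side is the support function of the sum of two compact convex sets, and this sum must contain the unit ball. So every unit vector $v$ has a decomposition

$$v=\tilde X^Th_v+d_v,\qquad\|h_v\|\le\frac C{\sqrt{I_2(m)}},\qquad|d_v^Tu|\le\frac{C\|u\|_\psi}{\sqrt{Mk}}\quad\text{for all }u.$$

Similar approximate inverses are used by Javanmard and Montanari (2014). For large $M_0$ we have $|d_v^Tu|\le\|u\|/4$ for all $2k$-sparse $u$.

Choose a subspace $\mathcal U$ as in Lemma 7.1(c), and a $1/4$-net $\mathcal V$ of its unit sphere with $\log|\mathcal V|\le C\log^2n$. These objects and the vectors $h_v$ depend only on $(X,\Sigma)$. Let $P_J$ be the projection onto the column space of $\tilde X_J$. By (7.2) and the scalar tail bound, with probability at least $1-C/n$ the vector $z=\varepsilon$ satisfies

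$$\max_{|J|\le2k}\|P_Jz\|^2\le Ck\log p,\qquad\max_{v\in\mathcal V}|h_v^Tz|\le\frac{C\log n}{\sqrt{I_2(m)}}. \tag{7.11}$$

Let $\widehat\beta$ be any $k$-sparse vector for which $z=\Sigma^{-1}(Y-X\widehat\beta)$ satisfies (7.11), and put $\widehat\beta=0$ if the construction is impossible. On the above event $\beta_0$ is such a vector. Thus $u=\widehat\beta-\beta_0$ is $2k$-sparse, and

$$\|\tilde Xu\|^2\le Ck\log p,\qquad|h_v^T\tilde Xu|\le\frac{C\log n}{\sqrt{I_2(m)}}\quad(v\in\mathcal V).$$

If $\operatorname{dist}(u,\mathcal U)\ge\|u\|/2$, then Lemma 7.1(c) and (7.1) give $\|\tilde Xu\|^2\ge cI_0(m')\|u\|^2$. Otherwise some $v\in\mathcal V$ satisfies $v^Tu\ge\|u\|/2$, and then

$$\frac{\|u\|}2\le h_v^T\tilde Xu+d_v^Tu\le\frac{C\log n}{\sqrt{I_2(m)}}+\frac{\|u\|}4.$$

The assertion follows in both cases.

(2) First leave the sample in its original order. The Kullback–Leibler divergence between the parameters $\beta$ and $\beta'$ is then $I_0(1)\|\beta-\beta'\|^2/2$. There are at least $\exp(ck\log(p/k))$ $k$-sparse unit vectors at mutual distance at least $c$. Fano's inequality, applied to a multiple of this set as in Raskutti et al. (2011), gives the first term.

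Next arrange the sample by increasing $|x_{i1}|$. By (7.4), the divergence between the parameters $0$ and $be_1$ is at most $Cb^2I_2(1)$. Le Cam's two point argument gives the second term. □
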